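# Controlling a Continuum of Errors Simultaneously with a Sharp PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes bound of Adams, Shawe-Taylor and Guedj certifies every weighting of $M$ error types at once, provided $M$ is finite and the data are i.i.d. We replace the error types by an arbitrary family of error events of VC dimension $d$, and assume only that the data are independent. We certify simultaneously every bounded loss whose level sets lie in the family. This includes the whole distribution of a continuous loss, and of every linear combination of several continuous losses. The complexity $\kappa=\mathrm{KL}(Q\|P)+\ln(1/\delta)$ enters the Sanov exponent with coefficient one. Once $\kappa$ exceeds $d$ by a roughly logarithmic factor, the additional cost at sample size $m$ is of order $\kappa^{1/3}(d\ln(m/\kappa))^{2/3}$. We prove a lower bound of the same order in $d$, $m$ and $\kappa$. It follows that every family of events has one of three costs: at most logarithmic, cube-root, or linear in $m$. For one real-valued loss we also compute the relevant exponential moment exactly.

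## 1 Introduction

PAC-Bayes theory (McAllester, 1999; Catoni, 2007) is valued because its certificates can be numerically tight. The kl bound of Seeger (2002) and Maurer (2004) has the exact Chernoff exponent, and it charges the complexity of the posterior with coefficient one. It controls a single number.

Adams, Shawe-Taylor and Guedj (2024) extended it to the distribution over $M$ error types, at an additive cost of order $M\ln m$. The severity of each type can then be chosen after training. They point out that they need i.i.d. data, and they leave open how to control the distribution of a continuous loss without discretising it.

Consider a forecaster whose performance on each example is described by $k$ real-valued errors. One user cares about the mean of a weighted sum of them. A second cares about the probability that a different sum exceeds a tolerance, and a third about its upper tail. No finite partition fixed in advance serves all of these users. We determine how much it costs to give each of them the Chernoff-exact certificate simultaneously.

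**A framework of error events.** The user specifies a family $\mathcal A$ of sets of outcomes, which may overlap and may be uncountable in number. A loss is *compatible* with $\mathcal A$ if its upper level sets belong to $\mathcal A$. Below, $\varphi$ is any non-decreasing function and $d$ is the VC dimension of $\mathcal A$.

| Outcome | Error events | Compatible losses include | $d$ |
|---|---|---|---|
| one of $M$ types | all sets of types | all weightings | $M$ |
| a loss $L\in\mathbb R$ | upper half-lines | all $\varphi(L)$ | $1$ |
| a regression residual | complements of intervals | all quasi-convex costs | $2$ |
| errors $L\in\mathbb R^k$ | half-spaces | all $\varphi(w\cdot L)$ | $k+1$ |

We show that the generalisation gap of every compatible loss is at most $1+\eta$ times the gap allowed by a Kullback–Leibler ball of radius exactly $\kappa/m$. The optimal $\eta$ is of order $(d\ln(m/\kappa)/\kappa)^{2/3}$. Our upper and lower bounds match except when $\kappa$ is within iterated logarithms of $d\ln(m/\kappa)$ or below it, or is comparable to $m$.

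**Relation to previous results.** For finite alphabets, the concentration of the empirical KL-divergence is studied by Mardia et al. (2020) and Agrawal (2020). Their bounds, like that of Adams et al., degenerate as the alphabet grows. Jang et al. (2023) give a PAC-Bayes bound with the exact exponent for the mean of one fixed bounded loss. Mhammedi et al. (2020) treat the conditional value at risk. Snell et al. (2023) use confidence bands for the distribution function, which constrain each threshold separately and do not give the exact exponent for general losses.

Our compatible losses form a VC-major class. Such classes are studied by Giné and Koltchinskii (2006) and Baraud (2016), and Portier (2026) gives recent relative deviation bounds for VC-subgraph classes. These results are expressed through variances or means rather than through the Sanov exponent. Restricting the variational formula for a divergence to a function class is a known device (see Birrell et al., 2022), and Wang and Lim (2025) prove Glivenko–Cantelli theorems for divergences over half-lines. We know of no earlier determination of the second-order term, even for one hypothesis and $d=1$.

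Several ingredients of our proofs are borrowed:

- The passage from an exponential moment to a PAC-Bayes bound follows Bégin et al. (2016) and Adams et al. The shadow sample is that of Catoni (2007).
- Covering a class of likelihood ratios and applying Talagrand's inequality under a tilted law is the method of Grünwald and Mehta (2019). See Mourtada (2023) for the Gaussian theory.
- The staircases in our lower bound are of the kind used for monotone densities by Birgé (1987).
- Section 4 rests on the description of the Grenander estimator used by Groeneboom and Pyke (1983).

**Outline.** Section 2 fixes notation. Section 3 states the main bound, its optimality and the classification of families. Section 4 gives an explicit certificate for a real-valued loss. Section 5 proves the main bound, and Section 6 lists what remains open. The other proofs are in the Appendix.

## 2 Notation

Write $pf=\int f\,dp$ and $\|f\|_\nu^2=\int f^2d\nu$. The symbols $C,c,\lesssim,\asymp$ involve universal constants only. As usual, we assume that the suprema we consider are measurable.

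The sample $S=(Z_1,\dots,Z_m)$ has independent entries, which need not be identically distributed. Let $D$ be the average of their laws. A hypothesis $h\in\mathcal H$ assigns to each example $z$ a distribution $h(z)$ on an outcome space $\Omega$, and it is *simple* if these are point masses. In Adams et al. the outcome is the pair (prediction, label). Put
$$R_S(h)=\frac1m\sum_{i=1}^m h(Z_i),\qquad R_D(h)=\mathbb E\,R_S(h).$$
Let $R_S(Q)$ and $R_D(Q)$ be the averages of these over $h\sim Q$. All four are probability measures on $\Omega$.

Let $\mathcal A$ be a family of measurable subsets of $\Omega$ that contains $\emptyset$ and $\Omega$. A function $\ell$ is *compatible* if $\{\ell>t\}$ and $\{\ell\ge t\}$ lie in $\mathcal A$ for all $t$. Non-decreasing functions of compatible functions are compatible. Let $\mathcal G$ be the set of functions $g$, bounded away from $0$ and $\infty$, such that $-g$ is compatible. Define
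$$\mathrm{kl}_{\mathcal A}(q\|p)=\sup_{g\in\mathcal G}\{q\ln g-\ln pg\}=\sup_{g\in\mathcal G}\{q\ln g-p(g-1)\}.\tag{1}$$
The two expressions agree, as one sees by optimising over multiples of $g$. If $\mathcal A$ consists of all unions of $M$ error types, this is the divergence bounded by Adams et al. We also write
$$\mathrm{kl}^\alpha_{\mathcal A}(q\|p)=\mathrm{kl}_{\mathcal A}\big(q\,\|\,\alpha q+(1-\alpha)p\big).$$
This is non-negative and is a supremum of affine functions of $(q,p)$. It is convex in $\alpha$ and vanishes at $\alpha=1$, so it is non-increasing in $\alpha$.

For $\ell:\Omega\to[0,1]$ and $B\ge0$, define
$$\mathrm{Gap}(q,\ell,B)=\inf_{\mu>1}\Big\{\mu-\exp\big(q\ln(\mu-\ell)-B\big)\Big\}-q\ell.\tag{2}$$
This is the dual form (Honda and Takemura, 2010) of the inverse kl of Adams et al. That is, $q\ell+\mathrm{Gap}(q,\ell,B)$ is the largest mean of a law $r$ on $[0,1]$ with $\mathrm{KL}(q\circ\ell^{-1}\|r)\le B$. Our proofs use only (2). The function $B\mapsto\mathrm{Gap}(q,\ell,B)$ is non-negative, non-decreasing and concave. Hence
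$$\mathrm{Gap}(q,\ell,tB)\le t\,\mathrm{Gap}(q,\ell,B)\quad\text{for }t\ge1.\tag{3}$$

## 3 Main result

**Theorem 1.** *Let $\mathcal A$ have VC dimension at most $d$, where $d\ge1$. For any prior $P$ on $\mathcal H$ and any $\delta\in(0,1]$, with probability at least $1-\delta$, simultaneously for all posteriors $Q$ and all $\alpha\in(0,\frac12]$,*
$$\mathrm{kl}^\alpha_{\mathcal A}\big(R_S(Q)\|R_D(Q)\big)\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac1\delta+C\,dJ_\alpha\Big(\frac1{\sqrt\alpha}+\ln J_\alpha\Big)\right],$$
*where $J_\alpha=\ln(e+m\alpha^{3/2}/d)$.*

The mixing parameter $\alpha$ cannot be dropped. For complements of intervals, one simple hypothesis and an atomless law, $\mathrm{kl}^0_{\mathcal A}$ is infinite, because $g$ can concentrate near an observation. However, mixing inflates generalisation gaps only by the factor $1/(1-\alpha)$.

The next proposition, proved in Appendix A.1, says what the divergence certifies.

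**Proposition 2.**

*(a) We have $\mathrm{kl}_{\mathcal A}(q\|p)\le B$ if and only if $p\ell-q\ell\le\mathrm{Gap}(q,\ell,B)$ for every compatible $\ell:\Omega\to[0,1]$.*

*(b) In that case, for every such $\ell$, the law $p\circ\ell^{-1}$ is stochastically dominated by a law $r$ on $[0,1]$ with $\mathrm{KL}(q\circ\ell^{-1}\|r)\le B$.*

Part (b) covers every risk measure that respects the stochastic order, such as quantiles and the conditional value at risk.

To optimise $\alpha$, for $0<\kappa\le m$ put
$$\Lambda=\ln(em/\kappa),\qquad\Delta=d\Lambda.$$

**Corollary 3.** *On the event of Theorem 1, for all $Q$, all $\kappa\ge\mathrm{KL}(Q\|P)+\ln(1/\delta)$ with $\Delta\le\kappa\le m$, and all compatible $\ell:\Omega\to[0,1]$,*
$$R_D(Q)\ell-R_S(Q)\ell\le(1+\eta)\,\mathrm{Gap}\big(R_S(Q),\ell,\kappa/m\big),\tag{4}$$
*where $\eta=C\big[(\Delta/\kappa)^{2/3}+(\Delta/\kappa)\ln\Lambda\big]$. In particular, $\eta\lesssim(\Delta/\kappa)^{2/3}$ if also $\kappa\ge\Delta\ln^3\Lambda$.*

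*Proof.* Take $\alpha=\frac12(\Delta/\kappa)^{2/3}$. Then $J_\alpha\le\ln(e+m\Lambda/\kappa)\lesssim\Lambda$. The bound of Theorem 1 is therefore at most
$$B=\frac\kappa m\Big(1+C(\Delta/\kappa)^{2/3}+C(\Delta/\kappa)\ln\Lambda\Big).$$
Proposition 2(a) gives $(1-\alpha)(R_D(Q)\ell-R_S(Q)\ell)\le\mathrm{Gap}(R_S(Q),\ell,B)$. Now apply (3). ∎

Gaussian concentration would suggest a radius $(\sqrt\kappa+\sqrt\Delta)^2/m$, and so the exponent $1/2$. The true exponent is $2/3$, as the following converse shows.

**Theorem 4.** *Suppose $C\Delta\le\kappa\le cm$ and $e^{-\kappa}\le\delta\le\frac12$. There are a family $\mathcal A$ of VC dimension $d$, an i.i.d. data distribution, and a class of simple hypotheses with $\ln|\mathcal H|+\ln(1/\delta)\le\kappa$, with the following property. With probability greater than $\delta$, some $h\in\mathcal H$ and some compatible $\ell:\Omega\to[0,1]$ satisfy*
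$$R_D(h)\ell-R_S(h)\ell>\big(1+c(\Delta/\kappa)^{2/3}\big)\,\mathrm{Gap}\big(R_S(h),\ell,\kappa/m\big).$$
*With $d=1$ in the definition of $\Delta$, the same holds for every family that contains arbitrarily long chains under inclusion.*

Under the uniform prior, a point mass has KL-divergence $\ln|\mathcal H|$, so Theorem 4 matches Corollary 3. It bounds the true risk from below, and therefore applies to certificates of any form.

We can now classify all families. Let $\eta^*(\mathcal A;m,\kappa)$ be the infimum of those $\eta\ge0$ for which, in every i.i.d. problem with outcome space $\Omega$, the following has probability at least $\frac12$: inequality (4) holds for all compatible $\ell:\Omega\to[0,1]$ and all $Q$ with $\mathrm{KL}(Q\|P)+\ln2\le\kappa$. The product $\kappa\eta^*$ measures the cost of simultaneous control on the same scale as $\kappa$.

**Theorem 5.** *Fix $\mathcal A$ and $a\in(0,1)$, and let $\kappa=m^a\to\infty$. With constants depending on $\mathcal A$ and $a$:*

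1. *If $\mathcal A$ has finite VC dimension and chains of bounded length, then $\kappa\eta^*=O(\ln m)$.*
2. *If $\mathcal A$ has finite VC dimension and arbitrarily long chains, then $\kappa\eta^*=\Theta(\kappa^{1/3}\ln^{2/3}m)$.*
3. *If $\mathcal A$ has infinite VC dimension, then $\kappa\eta^*\ge m/2-\kappa$.*

Finitely many error types fall under the first case, and continuous losses under the second. Theorems 4 and 5 are proved in Appendices A.3 and A.4.

## 4 Construction of an explicit certificate

The constant in Theorem 1 is not explicit. For one real-valued loss we can compute the exponential moment exactly, and no mixing is needed. Let $\Omega=\mathbb R$, and write $\mathrm{kl}_\uparrow$ for $\mathrm{kl}_{\mathcal A}$ when $\mathcal A$ consists of the upper half-lines. For $\theta>1$ define
$$G(x)=\Gamma(x)\Big(\frac ex\Big)^x,\qquad a_n=\frac{G(n/\theta^2)}{G(n)},\qquad \zeta(m,\theta)=\frac{\theta^2}{a_m}\,[z^m]\exp\Big(\sum_{n\ge1}\frac{a_nz^n}n\Big),$$
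where $[z^m]$ extracts the coefficient of $z^m$.

**Theorem 6.** *Let the data be i.i.d., and fix $P$, $\delta$ and $\theta>1$. With probability at least $1-\delta$, for all $Q$,*
$$\mathrm{kl}_\uparrow\big(R_S(Q)\|R_D(Q)\big)\le\frac{\mathrm{KL}(Q\|P)+\ln(\zeta(m,\theta)/\delta)}{(1-\theta^{-2})\,m}.$$
*For a simple $h$ with atomless $R_D(h)$, we have*
$$\mathbb E\exp\big((1-\theta^{-2})\,m\,\mathrm{kl}_\uparrow(R_S(h)\|R_D(h))\big)=\zeta(m,\theta).$$
*Moreover, $\zeta(m,\theta)\le\theta e^{\theta^2}\binom{m+\theta-1}m$.*

The proof is in Appendix A.5. By Proposition 2, each certificate is then evaluated by the scalar minimisation (2).

For example, take $m=10^4$, $\kappa=33$ and $\theta=2$. The closed form gives a radius below $63/m$, while the bound of Adams et al. with $M=8$ gives about $62/m$. Here the whole continuous distribution costs about as much as eight bins. For $\kappa=1000$ and $\theta=5$, the radius is below $1105/m$.

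## 5 Proof of the main bound

We first reduce Theorem 1 to an exponential moment bound. We then state three lemmas and use them to prove that bound.

Throughout, $X_1,\dots,X_m$ are independent outcomes with laws $p_1,\dots,p_m$. Their empirical measure is $\hat p$, and $\bar p=\frac1m\sum_ip_i$.

**Proposition 7.** *For $\alpha\in(0,\frac12]$,*
$$\ln\mathbb E\exp\big(m\,\mathrm{kl}^\alpha_{\mathcal A}(\hat p\|\bar p)\big)\lesssim\Psi_\alpha:=dJ_\alpha\big(\alpha^{-1/2}+\ln 2J_\alpha\big).$$

*Proof (of Theorem 1).* Fix $\alpha$ and put $\Phi(h)=m\,\mathrm{kl}^\alpha_{\mathcal A}(R_S(h)\|R_D(h))$. Draw $X_i\sim h(Z_i)$ independently. Then $R_S(h)=\mathbb E[\hat p\mid S]$ and $R_D(h)=\bar p$. Jensen's inequality and Proposition 7 give $\mathbb Ee^{\Phi(h)}\le e^{C\Psi_\alpha}$.

By convexity and the Donsker–Varadhan inequality, for all $Q$,
$$m\,\mathrm{kl}^\alpha_{\mathcal A}(R_S(Q)\|R_D(Q))\le\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{\Phi}.$$
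By Markov's inequality, the last term is at most $C\Psi_\alpha+\ln\frac1{\alpha\delta}$, except with probability $\alpha\delta$.

Take a union bound over $\alpha=2^{-j}$, $j\ge1$, and note that $\ln(1/\alpha)\lesssim\Psi_\alpha$. For general $\alpha$, round down to a power of two. This does not decrease the divergence, and it multiplies $\Psi_\alpha$ by at most $\sqrt2$. ∎

The mixing parameter is used twice. Part of it makes the outcome space finite, and the rest produces a quadratic penalty.

**Lemma 8.** *Let $k$ be a positive integer, and let $\alpha,\alpha'\in[0,1)$ satisfy $1-\alpha=(1-\alpha')(1-1/k)$. Then $\mathbb E\exp(m\,\mathrm{kl}^\alpha_{\mathcal A}(\hat p\|\bar p))$ is at most the supremum of $\mathbb E\exp(m\,\mathrm{kl}^{\alpha'}_{\mathcal A}(\hat p\|\bar p))$ over laws $p_1,\dots,p_m$ each supported on at most $k$ points.*

*Proof.* For each $i$, draw $k$ independent points from $p_i$. Let $p_i'$ be their empirical law, and let $X_i$ be one of them chosen uniformly. Then
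$$\mathbb E\big[\alpha'\hat p+(1-\alpha')\bar p'\mid X_1,\dots,X_m\big]=\alpha\hat p+(1-\alpha)\bar p.$$
By Jensen's inequality, the moment is at most $\mathbb E\exp(m\,\mathrm{kl}^{\alpha'}_{\mathcal A}(\hat p\|\bar p'))$. Given all $mk$ points, the $X_i$ are independent with laws $p_i'$. ∎

**Lemma 9.** *For $\alpha\in(0,\frac12]$ there is a non-decreasing map $\phi:(0,\infty)\to[\alpha/2,1/\alpha]$ with*
$$\ln x-\alpha(x-1)\le\ln\phi(x),\qquad(1-\alpha)(x-1)\ge\phi(x)-1+\tfrac\alpha6(\phi(x)-1)^2.$$

*Proof.* The function $y(x)=xe^{-\alpha(x-1)}$ increases up to its maximum at $x=1/\alpha$. Put $\phi(x)=\max\{\alpha/2,\ y(\min(x,1/\alpha))\}$. The first inequality is immediate.

On $(0,1/\alpha]$ we have $y''\le-\alpha/e$ and $|y(x)-1|\le|x-1|$. Also $y(1)=1$ and $y'(1)=1-\alpha$. Taylor's formula gives the second inequality on this interval, with $y$ in place of $\phi$. Beyond $1/\alpha$, only its left side grows. If $\phi(x)=\alpha/2$, the left side is at least $\alpha-1$ and the right side is at most $2\alpha/3-1$. ∎

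The third lemma is the source of the exponent. Its leading term contains no factor $\ln(\sigma/\varepsilon)$, which is what allows us to match Theorem 4. We defer its proof to Appendix A.2. Below, $N(\varepsilon)$ denotes a covering number with arbitrary centres.

**Lemma 10.** *Let $\nu$ be a finite measure, let $a>0$, and let $J\ge1$ be an integer. Let $\mathcal F$ consist of functions with values in $[a,2^Ja]$ and $\|f\|_\nu\le\sigma$, whose sets $\{f>t\}$ all lie in a family of VC dimension at most $d$. Then, in $L^2(\nu)$,*
$$\ln N(\varepsilon)\lesssim dJ\,(\sigma/\varepsilon+\ln2J).$$

We also use the following standard facts.

**(F1)** A family of VC dimension at most $d$ has at most $(e+en/d)^d$ traces on $n$ points (Sauer's lemma). For a finite measure $\nu$ and $r>0$, it has a subfamily of log-cardinality $\lesssim d\ln(2+\nu(\Omega)/r)$ that approximates each member up to a set of measure $r$ (Haussler, 1995).

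**(F2)** Let $\mathcal F\ni0$ be a class of functions bounded by $1$, and let $\epsilon_i$ be independent random signs. Put
$$R=\mathbb E\sup_f\Big|\sum_i\epsilon_if(X_i)\Big|,\qquad V=\sup_f\sum_i\mathbb Ef(X_i)^2,\qquad\hat r^2=\sup_f\sum_if(X_i)^2.$$
Then
$$\mathbb E\hat r^2\lesssim V+R,\qquad R\lesssim\mathbb E\int_0^{\hat r}\sqrt{\ln2N(\varepsilon)}\,d\varepsilon,\qquad\ln\mathbb E\,e^{\sup_f\sum_i(f(X_i)-\mathbb Ef(X_i))}\lesssim V+R.$$
Here $N$ refers to the vectors $(f(X_i))_i$ in the Euclidean norm. The first inequality is symmetrisation and contraction, and the second is Dudley's bound (see Boucheron et al., 2013). The third is symmetrisation together with Talagrand's inequality in the form of Klein and Rio (2005, Theorem 1.1(a)), which allows non-identical laws.

*Proof (of Proposition 7).* Apply Lemma 8 with $k=\lceil2/\alpha\rceil$, so that $\alpha/2\le\alpha'\le\alpha$. After renaming $\alpha'$ as $\alpha$, we may assume that $\Omega$ has at most $3m/\alpha$ points. Write $J=J_\alpha$, $\Psi=\Psi_\alpha$ and $\pi=\sum_ip_i$.

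Use the second expression in (1), and apply Lemma 9 with $\gamma=\phi\circ g$. This gives
$$e^{m\,\mathrm{kl}^\alpha_{\mathcal A}(\hat p\|\bar p)}\le\sup_\gamma\ e^{-\frac\alpha6\|\gamma-1\|_\pi^2}\,W(\gamma),\qquad W(\gamma)=\prod_{i=1}^m\gamma(X_i)\,e^{1-p_i\gamma}.\tag{5}$$
The supremum is over $\gamma\in\mathcal G$ with values in $[\alpha/2,1/\alpha]$.

*Step 1: patterns.* Call the function $\lfloor\log_2\gamma\rfloor$ the *pattern* of $\gamma$. It is determined by $O(\ln(1/\alpha))$ members of $\mathcal A$. By (F1), the logarithm of the number of patterns is
$$\lesssim d\ln(1/\alpha)\,\big(J+\ln(1/\alpha)\big)\lesssim\Psi.$$
It therefore suffices to treat one fixed pattern. Any two functions with this pattern have ratio in $[\frac12,2]$.

*Step 2: entropy.* Put $a^2=\min\{1,\ d/(m\alpha^{3/2})\}$. Let $\nu$ be any finite measure on $\Omega$, and let $\sigma^2\ge a^2\nu(\Omega)$. We claim that the functions $\sqrt\gamma$ with $\|\gamma-1\|_\nu\le\sigma$ satisfy, in $L^2(\nu)$,
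$$\ln N(\varepsilon)\lesssim dJ(\sigma/\varepsilon+\ln2J).\tag{6}$$

The set $\{\gamma<2\}$ is fixed by the pattern. On it, apply Lemma 10 to $a+(\sqrt\gamma-1)_+$ and to $a+(\sqrt\gamma-1)_-$. These functions have norm at most $2\sigma$. Their values lie in $[a,2]$, which spans $O(J)$ dyadic scales. Their level sets are complements of members of $\mathcal A$ in the first case, and members of $\mathcal A$ in the second.

On the fixed set $\{2^j\le\gamma<2^{j+1}\}$, $j\ge1$, we have $\gamma\le4\cdot2^{-j}(\gamma-1)^2$. So $\sqrt\gamma$ has norm at most $2^{1-j/2}\sigma$ there, and it spans one scale. Cover it at radius $2^{-j/4}\varepsilon$. By Lemma 10 the entropy is $\lesssim d\,2^{-j/4}\sigma/\varepsilon$, and it is zero once the radius exceeds the norm bound. Summing the entropies and the squared radii over $j$ proves (6).

*Step 3: cells.* Let $\sigma_k^2=4^k\Psi/\alpha$ for $k\ge0$, and note that $\sigma_k^2\ge a^2m$. Shell $k$ consists of the $\gamma$ for which $k$ is the least index with $\|\gamma-1\|_\pi\le\sigma_k$. By (6) with $\nu=\pi$, it splits into at most $e^{C2^k\Psi}$ cells, within each of which
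$$\|\sqrt\gamma-\sqrt{\gamma'}\|^2_\pi\le\Psi.$$
We will show that each such cell satisfies
$$\ln\mathbb E\sup_{\gamma\in\text{cell}}W(\gamma)\lesssim2^k\Psi.\tag{7}$$
Since $\Psi\ge1$, the expectation of the right side of (5), restricted to one pattern, is then at most
$$e^{C\Psi}+\sum_{k\ge1}\exp\big(C2^k\Psi-4^{k-1}\Psi/6\big)\le e^{C'\Psi}.$$
This proves the proposition, so it remains to prove (7).

*Step 4: tilting.* Fix $\gamma_0$ in the cell, and put $f=\ln(\gamma/\gamma_0)$, so that $|f|\le\ln2$.

If $p_i\gamma_0\le\frac16$, the $i$th factor of $W(\gamma)$ is at most $2e\gamma_0(X_i)$. This bound does not depend on $\gamma$ and has mean below $1$. By independence we may discard such indices.

For the other indices, let $\tilde p_i=\gamma_0p_i/(p_i\gamma_0)$. Using $e^{1-x}\le1/x$ and then Jensen's inequality,
$$\gamma(X_i)e^{1-p_i\gamma}\le\frac{\gamma_0(X_i)}{p_i\gamma_0}\cdot\frac{e^{f(X_i)}}{\tilde p_ie^f}\le\frac{d\tilde p_i}{dp_i}(X_i)\,e^{f(X_i)-\tilde p_if}.$$
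From now on let $X_i\sim\tilde p_i$. By (F2), the left side of (7) is $\lesssim V+R$, computed for the class of these functions $f$.

*Step 5: bounding $V$ and $R$.* Define the random measure $\nu=\sum_i\delta_{X_i}/\gamma_0(X_i)$. Then $\mathbb E\nu\le6\pi$. Since ratios within the cell are bounded,
$$\sum_i(f-f')^2(X_i)\asymp\|\sqrt\gamma-\sqrt{\gamma'}\|_\nu^2.\tag{8}$$
In particular, $V\lesssim\Psi$.

We also have the pointwise bound
$$(\gamma-1)^2\lesssim(\gamma_0-1)^2+(\sqrt\gamma-\sqrt{\gamma_0})^2.$$
Indeed, $0\le\gamma-1\le4(\gamma_0-1)$ on $\{\gamma\ge2\}$, and $|\gamma-\gamma_0|\le3|\sqrt\gamma-\sqrt{\gamma_0}|$ elsewhere.

Put $x=\mathbb E\hat r^2$ and $\hat\sigma^2=a^2\nu(\Omega)+\sup_\gamma\|\gamma-1\|^2_\nu$, with the supremum over the cell. The pointwise bound gives $\mathbb E\hat\sigma^2\lesssim\sigma_k^2+x$. By (6), (8) and Dudley's bound,
$$R\lesssim\mathbb E\Big[\sqrt{dJ\hat\sigma\hat r}+\hat r\sqrt\Psi\Big]\lesssim\sqrt{dJ}\,(\sigma_k^2+x)^{1/4}x^{1/4}+\sqrt{\Psi x}\lesssim(2^k\Psi)^{3/4}x^{1/4}+\sqrt{\Psi x}.$$
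The last step uses $dJ\sigma_k\le2^k\Psi^{3/2}$ and $dJ\le\Psi$. Finally, $x\lesssim\Psi+R$ by (F2), and $R$ is finite. Solving gives $R\lesssim2^k\Psi$, which proves (7). ∎

## 6 Perspectives

A family of error events admits simultaneous certificates with leading constant one exactly when its VC dimension is finite. The lengths of its chains then decide between a logarithmic and a cube-root second-order cost.

Three questions remain. We do not know whether the term $dJ_\alpha\ln J_\alpha$ in Theorem 1 is needed, although it affects Corollary 3 only when $\kappa\le\Delta\ln^3\Lambda$. We have numerically useful constants only for one real-valued loss, and we have not tested the resulting training objectives. Finally, we have removed the assumption of identical distributions, but our proof still uses independence.

## A Proofs

### A.1 Proof of Proposition 2

(a) Let $g=\mu-\ell$, where $\mu>1$ and $\ell:\Omega\to[0,1]$ is compatible. Then $g\in\mathcal G$, and the inequality $q\ln g-\ln pg\le B$ reads
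$$p\ell\le\mu-\exp\big(q\ln(\mu-\ell)-B\big).$$
Conversely, every $g\in\mathcal G$ is a positive multiple of such a function. Take $\ell=1-(g-\inf g)/\sup g$ and $\mu=1+\inf g/\sup g$.

(b) Write $q',p'$ for the laws of $\ell$ under $q,p$. Let $\mathcal D$ be the set of laws on $[0,1]$ that dominate $p'$, which is convex and weakly compact. By the variational formula for KL and Sion's minimax theorem,
$$\min_{r\in\mathcal D}\mathrm{KL}(q'\|r)=\sup_g\min_{r\in\mathcal D}\{q'\ln g-r(g-1)\},$$
where $g$ ranges over positive continuous functions on $[0,1]$.

Let $g^*(x)=\max_{y\ge x}g(y)$. Moving each $x$ to the largest maximiser in $[x,1]$ turns $p'$ into some $r\in\mathcal D$ with $rg=p'g^*$. Since $g\le g^*$, the inner minimum is at most $q'\ln g^*-p'(g^*-1)$. This is at most $B$, because $g^*$ is non-increasing and so $g^*\circ\ell\in\mathcal G$. ∎

### A.2 Proof of Lemma 10

We may assume that $\varepsilon\le\sigma$ and that $J$ is a power of two. It suffices to cover at radius $2\varepsilon$. Let $T=2^n$ satisfy $\sigma/\varepsilon\le T<2\sigma/\varepsilon$.

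*A tree of intervals.* Start from $[a,2^Ja]$ and split at geometric midpoints until the $J$ dyadic intervals are reached. Call the nodes split so far *upper* nodes. There are $J2^{-h}$ of them at height $h=1,\dots,\log_2J$.

Then bisect each dyadic interval arithmetically, $n$ times over. This gives $J2^i$ *lower* nodes at depth $i=0,\dots,n-1$.

Node $v$ has a closed interval $I_v$, with left endpoint $a_v$ and splitting point $t_v$. Put $\tau_v=\varepsilon^2/J$ for upper nodes and $\tau_v=\varepsilon^2/(JT)$ for lower nodes. Then $\sum_v\tau_v\le2\varepsilon^2$.

*Approximating $f$.* We route the points of $\Omega$ down the tree. Suppose the set $C_v$ has reached node $v$. By (F1), there is a list of sets, depending only on $v$ and $C_v$, which contains a set $B_v$ with
$$\nu\big(C_v\cap(B_v\,\triangle\,\{f>t_v\})\big)\le\tau_v/|I_v|^2.$$
The list has log-cardinality $\lesssim d\ln(2+\nu(C_v)|I_v|^2/\tau_v)$. Send $C_v\cap B_v$ to the child with larger values, and the rest to the other child. Let $\hat f(x)$ be the left endpoint of the leaf that $x$ reaches.

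If $x$ is first misrouted at $v$, then both $f(x)$ and $\hat f(x)$ lie in $I_v$. If $x$ is never misrouted, then $|f(x)-\hat f(x)|\le f(x)/T$. Hence
$$\|f-\hat f\|^2_\nu\le\sum_v\tau_v+\sigma^2/T^2\le3\varepsilon^2,\qquad\text{and so}\qquad\|\hat f\|_\nu\le3\sigma.$$

*Counting.* Since $\hat f\ge a_v$ on $C_v$, the numbers $\nu(C_v)a_v^2$ sum to at most $9\sigma^2$ over each level of the tree. We apply concavity of the logarithm level by level.

At depth $i$ we have $|I_v|\le2^{-i}a_v$. The log-cardinalities of the lists at this depth therefore sum to
$$\lesssim dJ2^i\ln(2+9\cdot8^{n-i}).$$
At height $h$ we have $|I_v|\le2^{2^h}a_v$, so they sum to
$$\lesssim dJ2^{-h}\ln\big(2+9\cdot4^{2^h}2^hT^2\big).$$
The total over all levels is at most a number $H\lesssim dJ(T+\ln2J)$ that does not depend on $f$.

Now run the procedure with each $B_v$ drawn uniformly from its list. Each function $\hat f$ arising from $\mathcal F$ is produced with probability at least $e^{-H}$. There are therefore at most $e^H$ of them. ∎

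### A.3 Proof of Theorem 4

Let $p$ be uniform on $\Omega=\{1,\dots,d\}\times[0,1]$. Let $\mathcal A$ consist of the sets that meet each of the $d$ segments in an upper interval. Its VC dimension is $d$. For a small constant $c_1$, put
$$J=\Big\lfloor\tfrac14\log_2\frac m\kappa\Big\rfloor,\quad T=\Big\lfloor c_1\Big(\frac\kappa{dJ}\Big)^{1/3}\Big\rfloor,\quad n=dJT,\quad\alpha=\frac n{100\kappa},\quad\kappa'=(1+7\alpha)\kappa.$$
We choose $c_1$ first and the constants in the theorem afterwards. We may then assume that $J\asymp\Lambda$, that $T\ge8$, and that $\kappa$ is large. Also
$$n\asymp c_1\Delta^{2/3}\kappa^{1/3},\qquad n\le c_1^3\kappa/T^2,\qquad\kappa'\le2\kappa.$$

*Staircases.* On each segment, divide $(4^{-j},4^{1-j}]$, for $1\le j\le J$, into $T$ equal steps numbered $s=1,\dots,T$ from the left. A word $\omega\in\{0,1\}^n$ gives one bit to each step. On step $s$ of scale $j$, define
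$$v_\omega=2^j\Big(2-\frac sT+\frac{\omega_{\rm step}}T\,\mathbf 1_{\text{left half of the step}}\Big).$$
On $[0,4^{-J}]$, put $v_\omega=2^{J+1}$.

Each $v_\omega$ is non-increasing on each segment. We have $pv_\omega\le6$ and $3J\le pv_\omega^2\le16J$. Moreover, $v_\omega\ge4$ with probability at least $1/4$, and $v_\omega\le3$ with probability at least $3/16$. Thus $\operatorname{Var}_pv_\omega\asymp J$.

Let $g_\omega=1+t_\omega(v_\omega-pv_\omega)$, where $t_\omega\in(0,2^{-J-2}]$ is chosen so that
$$m\,p(g_\omega\ln g_\omega)=\kappa'.$$
To see that this is possible, note that in this range $|g_\omega-1|\le\frac12$. So $p(g_\omega\ln g_\omega)$ lies between $\frac13p(g_\omega-1)^2$ and $p(g_\omega-1)^2$. At the right endpoint, $m$ times this quantity is $\gtrsim m4^{-J}\ge\sqrt{m\kappa}$, which exceeds $2\kappa$ when $\kappa\le cm$. It also follows that $t_\omega^2\asymp\kappa/(mJ)$.

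*Separation.* By the Varshamov–Gilbert bound, we may restrict $\omega$ to a code with at least $2^{n/8}$ words and minimum distance $n/8$.

Take a step where $\omega$ and $\omega'$ differ. The values of $g_\omega-g_{\omega'}$ on its two halves differ by at least $\min(t_\omega,t_{\omega'})2^j/T$. Each half has measure $3\cdot4^{-j}/(2Td)$. Summing over these steps gives
$$m\|g_\omega-g_{\omega'}\|_p^2\gtrsim\kappa/T^2\ge n/c_1^3.\tag{9}$$

*Many disjoint large deviations.* Let $\mathbb P_\omega=(g_\omega p)^{\otimes m}$, and put
$$L_\omega=\sum_i\ln g_\omega(X_i),\qquad Y_\omega=\sum_i(g_\omega(X_i)-1).$$
We need three estimates under $\mathbb P_\omega$.

- The sum $L_\omega$ has mean $\kappa'$, variance $\asymp\kappa$ and bounded summands. Its Berry–Esseen error is therefore $O(\kappa^{-1/2})$. So there is a constant $b$ with $\mathbb P_\omega(\kappa'<L_\omega\le\kappa'+b)\ge3/\sqrt\kappa$.
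- The sum $Y_\omega$ has mean at most $6\kappa$ and variance at most $9\kappa$. So $\mathbb P_\omega(Y_\omega>7\kappa)\le9/\kappa\le1/\sqrt\kappa$.
- For $\omega'\neq\omega$, Markov's inequality and (9) give $\mathbb P_\omega(L_{\omega'}\ge L_\omega)\le(p\sqrt{g_\omega g_{\omega'}})^m\le e^{-2n}$, provided $c_1$ is small. The sum over $\omega'$ is at most $e^{-n}\le1/\sqrt\kappa$.

Let $E_\omega$ be the event that $\kappa'<L_\omega\le\kappa'+b$, that $Y_\omega\le7\kappa$, and that $L_\omega>L_{\omega'}$ for all $\omega'\ne\omega$. These events are disjoint, and $\mathbb P_\omega(E_\omega)\ge1/\sqrt\kappa$. Changing measure,
$$p^{\otimes m}\Big(\bigcup_\omega E_\omega\Big)\ge\frac{2^{n/8}\,e^{-\kappa-0.07n-b}}{\sqrt\kappa}\ge8e^{-\kappa}.$$
The last inequality holds because $\frac18\ln2>0.08$ and $n\gtrsim c_1\kappa^{1/3}$, with $\kappa$ large.

On $E_\omega$, taking $g=g_\omega$ in (1) gives
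$$m\,\mathrm{kl}^\alpha_{\mathcal A}(\hat p\|p)\ge L_\omega-\alpha Y_\omega>\kappa.$$
By Proposition 2(a), some compatible $\ell$ then satisfies $(1-\alpha)(p\ell-\hat p\ell)>\mathrm{Gap}(\hat p,\ell,\kappa/m)$. Since $\alpha\asymp c_1(\Delta/\kappa)^{2/3}$, this is the required inequality.

*The learning problem.* Let an example consist of $\lfloor\delta e^\kappa\rfloor$ independent draws from $p$, and let the hypotheses be the coordinate maps. Their empirical measures are independent. At least one of them satisfies the inequality with probability at least $1-e^{-4\delta}>\delta$.

For the last assertion, take $d=1$. The $g_\omega$ are constant on a common finite partition of $[0,1]$ into intervals. Given a long enough chain in $\mathcal A$, pick one point in each successive difference of the chain. Map the intervals to these points, sending intervals further right into smaller sets. Each $g_\omega$ then extends to a member of $\mathcal G$, and the argument is unchanged. ∎

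### A.4 Proof of Theorem 5

(1) There is an $r$ such that every $g\in\mathcal G$ takes at most $r$ values. Apply Lemma 8 with $k=m$, $\alpha=1/m$ and $\alpha'=0$.

On the resulting space of at most $m^2$ points, the functions in $\mathcal G$ induce at most $(e+em^2)^{dr}$ partitions, by (F1). The divergence $\mathrm{kl}_{\mathcal A}(\hat p\|\bar p)$ is at most the largest ordinary kl over these partitions.

Fix one partition, and let $c_i$ be the cell containing $X_i$. Then
$$e^{m\,\mathrm{kl}}\le\sum_q\prod_i\frac{q(c_i)}{\bar p(c_i)},$$
where $q$ ranges over the at most $(m+1)^r$ possible empirical distributions on the cells. Each product has mean at most $1$, by independence and the AM–GM inequality.

The log-moment is thus $O(\ln m)$. The arguments for Theorem 1 and Corollary 3 give $1+\eta^*\le(1+O(\ln m)/\kappa)/(1-1/m)$.

(2) Combine Corollary 3 with the last assertion of Theorem 4.

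(3) Take one simple hypothesis whose outcome is uniform on $2m$ shattered points. Some $A\in\mathcal A$ contains exactly the unobserved ones among these points. For $\ell=\mathbf 1_A$, the empirical risk is $0$ and the true risk is at least $\frac12$. However, $\mathrm{Gap}(\hat p,\ell,\kappa/m)=1-e^{-\kappa/m}\le\kappa/m$. ∎

### A.5 Proof of Theorem 6

Put $s=\theta^{-2}$ and $\lambda=1-s$. As in the proof of Theorem 1, it suffices to bound $\mathbb Ee^{\lambda m\,\mathrm{kl}_\uparrow(\hat p\|p)}$ for an i.i.d. sample from $p$.

By the quantile transformation, $m\,\mathrm{kl}_\uparrow(\hat p\|p)$ is at most
$$Z=\sup_g\sum_i\ln g(U_i).$$
Here the $U_i$ are independent and uniform, and $g$ ranges over non-increasing densities on $[0,1]$. Equality holds if $p$ is atomless.

The supremum is attained by the Grenander estimator. Thus $Z=\sum_jn_j\ln(n_j/(mw_j))$, where $(n_j,w_j)$ are the lengths and increments of the faces of the greatest convex minorant of $i\mapsto U_{(i)}$, $0\le i\le m$, with $U_{(0)}=0$.

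We use the Sparre Andersen–Spitzer theorem (see Abramson and Pitman, 2011). For a walk with $m$ i.i.d. atomless steps, the unordered lengths and increments of these faces have the same law as the lengths of, and the sums of steps over, the cycles of an independent uniform permutation of $\{1,\dots,m\}$.

Apply this to exponential steps, and divide by the sum of $m+1$ steps. The $n_j$ may then be taken to be the cycle lengths. Given these, the vector $(w_1,w_2,\dots,1-\sum_jw_j)$ is Dirichlet with parameters $(n_1,n_2,\dots,1)$. The Dirichlet moment formula gives
$$\mathbb E\big[e^{\lambda Z}\mid(n_j)\big]=\frac{\Gamma(m+1)}{m^{\lambda m}\,\Gamma(sm+1)}\prod_j\frac{n_j^{\lambda n_j}\Gamma(sn_j)}{\Gamma(n_j)}=\frac{\theta^2}{a_m}\prod_ja_{n_j}.$$
The second equality uses $n^{\lambda n}\Gamma(sn)/\Gamma(n)=(s^se^\lambda)^na_n$. The cycle index identity
$$\mathbb E\prod_ja_{n_j}=[z^m]\exp\Big(\sum_na_nz^n/n\Big)$$
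now yields $\mathbb Ee^{\lambda Z}=\zeta(m,\theta)$.

For the closed form, write $G(x)=\int_{\mathbb R}e^{-x(e^u-1-u)}du$. The set $\{u:e^u-1-u\le t\}$ lies in $[-\sqrt{2t}-t,\ \sqrt{2t}]$. For the left endpoint, use $e^{-y-y^2/2}\ge1-y$ with $y=\sqrt{2t}$. Hence
$$G(x)\le\int_0^\infty xe^{-xt}(2\sqrt{2t}+t)\,dt=\sqrt{2\pi/x}+1/x.$$
By Binet's formula, $\sqrt x\,G(x)$ decreases to $\sqrt{2\pi}$. Therefore $a_m\ge\theta$, and
$$\frac{a_n}n\le\frac\theta n+\theta^2b_n,\qquad b_n=\frac{n^{n-1}e^{-n}}{n!}.$$
The $b_n$ form the critical Borel distribution, so they sum to $1$.

The generating function is thus dominated, coefficient by coefficient, by $(1-z)^{-\theta}\exp(\theta^2\sum_nb_nz^n)$. The coefficients of $(1-z)^{-\theta}$ are increasing. So the $m$th coefficient of this product is at most $\binom{m+\theta-1}me^{\theta^2}$. Multiplying by $\theta^2/a_m\le\theta$ completes the proof. ∎
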